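# Optimal retardation factors for one-shot methods with additional constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The retardation factor of a one-shot method measures the slowdown of the optimization relative to the underlying fixed-point solver. For problems with additional equality constraints, Bosse gave a sufficient number of inner iterations and predicted the factor 4 for a nested scheme with ideal preconditioners. We replace his estimate by the exact worst-case spectral radius. It shows that one inner iteration suffices for local convergence if the step is damped and the preconditioner has relative error below one. We then determine the optimal retardation factor for linear-quadratic problems with a given contraction rate, unrestricted state dimension and a sufficiently large bound on the conditioning. It is 4 if only Bosse's two preconditioners are supplied. It is 2 if the reduced KKT matrix is supplied, or if either the number of controls or the number of additional constraints is fixed, and 1 if both numbers are fixed. The lower bounds hold for all randomized methods based on function and adjoint evaluations. The matching schemes converge locally at regular solutions of smooth nonlinear problems, with factors arbitrarily close to these values.

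**Keywords:** one-shot method; equality constraints; retardation factor; eigenvalue analysis; oracle complexity

**AMS Subject Classification:** 49M05; 65F08; 65Y20; 90C30

## 1. Introduction

In simulation-based design, the state of a physical system is often available only through a slowly convergent solver. Further equations, such as a prescribed lift in aerodynamics, may have to hold as well. This leads to the problem

$$\min f(u,y_1,y_2)\quad\text{s.t.}\quad y_2=\mathcal G(u,y_1,y_2),\qquad g(u,y_1,y_2)=0. \tag{1}$$

Here $u\in\mathbb R^m$ is the control, and the solver $\mathcal G$ contracts in the state $y_2\in\mathbb R^{n_2}$ at a rate $\rho\in(0,1)$. The variables $y_1\in\mathbb R^{n_1}$ serve to satisfy the $n_1$ additional constraints. One-shot methods interleave solver steps with adjoint and design updates. Their *retardation factor* is the number of solver calls needed to gain a digit in the optimization, divided by the number $\log 10/\log(1/\rho)$ needed in a simulation.

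Without additional constraints, the multistep method of Bosse, Lehmann and Griewank [4] has factor 2 when its preconditioner is the reduced Hessian $B$. For (1), Bosse [3] introduced the nested scheme

$$\cdots\to\text{DESIGN }u\to\big((\text{STATE }y_2)^{s}\to\text{STATE }y_1\big)^{s'}\to\big(\text{ADJOINT}(\bar y_1,\bar y_2)\big)^{s'}\to\cdots, \tag{2}$$

where arrows denote successive execution and exponents denote repetition. The update of $y_1$ is ideally preconditioned by the reduced constraint Jacobian $C$. His main result [3, Proposition 3] states that the inner bracket contracts at rate $r\in(\gamma,1)$ if

$$\rho^s\le\frac{r(r-\gamma)}{(r-\gamma)+\kappa(1+r)}, \tag{3}$$

where $\gamma$ measures the error of the preconditioner and $\kappa$ the coupling. From this he obtains the ideal factor 2 for the inner bracket, and he expects 4 for the whole scheme.

A second line of work treats constraints through a doubly augmented Lagrangian [8,14,15]. For linear inverse problems without additional constraints, Bonazzoli, Haddar and Vu [2] prove convergence with any number of inner steps when the step-size is small. The same principle is familiar from low-gain integral control [13]. To our knowledge, the best possible retardation factor has not been determined, with or without additional constraints.

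In this paper we first replace (3) by the exact worst-case rate for every damping parameter in $(0,1]$. This removes the restriction on $s$ and, for an exact preconditioner, yields the optimal step-size. We then determine the optimal retardation factor over all methods. With $K$ denoting the reduced KKT matrix, the result is as follows.

| Supplied matrices | Dimensions $m$ and $n_1$ | Optimal factor |
|---|---|---|
| $B$ and $C$ | both unrestricted | 4 |
| $K$ | both unrestricted | 2 |
| $B$ and $C$ | one of them fixed | 2 |
| none needed | both fixed | 1 |

These are worst-case values over linear-quadratic problems with unrestricted $n_2$ and a sufficiently large bound on the conditioning (Theorem 1). Thus the factor 4 can be lowered to 2 or 1, and in each setting no further improvement is possible. In particular, the factor 2 of [4] is optimal when $m$ is unrestricted.

Several ingredients are known. The reduction of the eigenvalue problem follows [3,4]. Our upper bounds use approximate block elimination, as in [1], and the tangent correction of Chan [5]. The doubling of work under recursive elimination appears, for a direct algorithm, in [9]. Hiding a matrix by a rotation goes back to Nemirovsky [10], and randomized versions are developed in [6,7,12]. Those arguments lead to scalar polynomial approximation. The new step here is to count the poles of the *determinant* of a matrix-valued residual, for matrices whose Schur complements reveal nothing. This gives the exact exponents.

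Section 2 describes the iterations and Section 3 contains the eigenvalue analysis. The factors 4, 2 and 1 are attained in Section 4 and proved optimal in Section 5. Section 6 revisits the example of [3], and Section 7 concludes.

## 2. Fixed-point iterations for the constrained problem

Let $f$, $\mathcal G$ and $g$ be twice continuously differentiable, and put

$$L=f+\bar y_2^\top(\mathcal G-y_2)+\bar y_1^\top g .$$

Let $w^*$ be a stationary point of $L$ in the variables $w=(u,y_1,y_2,\bar y_1,\bar y_2)$. Jacobians and Hessians are taken at $w^*$, and norms are Euclidean unless stated otherwise. We assume that $A=\mathcal G_{y_2}$ satisfies $\|A\|\le\rho$ and that

$$C=g_{y_1}+g_{y_2}(I-A)^{-1}\mathcal G_{y_1}$$

is invertible. The constraints then determine $y_1$ and $y_2$ locally as functions of $u$. We also assume that the Hessian $B$ of the resulting reduced objective is invertible.

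If only $y_2$ is eliminated, the Hessian of $f+\bar y_1^\top g$ with respect to $(u,y_1,\bar y_1)$ is

$$K=\begin{pmatrix}K_{uu}&K_{u1}&J^\top\\K_{1u}&K_{11}&C^\top\\J&C&0\end{pmatrix}.$$

The Schur complement of its trailing $2\times2$ block is $B$. Hence $K$ is invertible, and it is determined by $B$ and its last $2n_1$ columns.

A *state evaluation* returns $f$, $\mathcal G$ and $g$ at one point $(u,y_1,y_2)$. An *adjoint evaluation* returns the gradient of $L$ with respect to $(u,y_1,y_2)$, for arbitrary multipliers, at a point where a state evaluation has been made. The elementary updates are

$$\text{STATE }y_2:\ y_2\leftarrow\mathcal G,\qquad\text{ADJOINT }\bar y_2:\ \bar y_2\leftarrow\bar y_2+L_{y_2}.$$

Suppose that a cycle fixes $w^*$, uses $T$ state evaluations, and has a Jacobian with spectral radius $r<1$. By Ostrowski's theorem [11, Section 10.1], it converges locally with root rate at most $r$. Its retardation factor is $T\log\rho/\log r$.

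All our cycles are built from one two-level pattern. An inner equation determines $z=z(p)$, and an outer equation $R(p,z)=0$ remains. We write

$$Z=z'(p^*),\qquad H=R_p+R_zZ.$$

Four instances occur. Variables not listed in a row are frozen.

| | $p$ | $z$ | inner equation | $R$ | $H$ |
|---|---|---|---|---|---|
| restoration | $y_1$ | $y_2$ | $\mathcal G=y_2$ | $g$ | $C$ |
| adjoint restoration | $\bar y_1$ | $\bar y_2$ | $L_{y_2}=0$ | $L_{y_1}$ | $C^\top$ |
| design | $u$ | $(y_1,y_2,\bar y_1,\bar y_2)$ | $L_z=0$ | $L_u$ | $B$ |
| joint | $(u,y_1,\bar y_1)$ | $(y_2,\bar y_2)$ | $L_z=0$ | $L_p$ | $K$ |

Let $\Theta$ be a continuously differentiable map with $\Theta(p,z(p))=z(p)$, and put $D=\Theta_z$. Differentiation gives $\Theta_p=(I-D)Z$. For a preconditioner $P\approx H^{-1}$ and a step-size $\alpha$, define

$$\text{INNER}:\ z\leftarrow\Theta(p,z),\qquad\text{OUTER}:\ p\leftarrow p-\alpha PR(p,z).$$

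In the error coordinates $v=\delta p$ and $e=\delta z-Z\delta p$, their linearizations are

$$(v,e)\mapsto(v,De),\qquad(v,e)\mapsto(v+\Delta,\ e-Z\Delta),\quad\Delta=-\alpha P(Hv+R_ze). \tag{4}$$

In the first two rows, $\Theta$ consists of $s$ elementary updates, so $D=A^s$ or $D=(A^\top)^s$. In the joint row we take $\Theta=(\text{STATE }y_2)^s\to(\text{ADJOINT }\bar y_2)^s$, for which

$$D=\begin{pmatrix}A^s&0\\ \sum_{j<s}(A^\top)^jL_{y_2y_2}A^s&(A^\top)^s\end{pmatrix}. \tag{5}$$

## 3. Eigenvalue analysis for the damped cycle

We begin with the cycle INNER $\to$ OUTER. In the restoration row, this is the inner bracket of (2). Proposition 1 and Corollary 1 allow arbitrary norms on the spaces of $p$ and $z$. We extend them to complex vectors by $\|v\|=\max_\theta\|\operatorname{Re}(e^{i\theta}v)\|$, which preserves the norms of real operators.

For $\gamma\in[0,1)$, $\eta\in(0,1)$, $\kappa>0$ and $\alpha\in(0,1]$, define

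$$\Omega=\Big\{\lambda\in\mathbb C:\ |\lambda|>\eta,\ \ |\lambda-1+\alpha|\le\alpha\gamma+\alpha\kappa\eta\,\frac{|1-\lambda|}{|\lambda|-\eta}\Big\}. \tag{6}$$

This set is bounded and contains all $\lambda$ with modulus slightly above $\eta$. Let $r(\alpha)$ be the largest modulus of its elements.

**Proposition 1.** *If $\|I-PH\|\le\gamma$, $\|D\|\le\eta$ and $\|PR_z\|\|Z\|\le\kappa$, then the Jacobian of* INNER $\to$ OUTER *has spectral radius at most $r(\alpha)$. For every $s\ge1$, equality is attained by a linear restoration problem with $n_1=n_2=2$ and $\|A\|^s=\eta$.*

*Proof.* Let $(v,e)$ be an eigenvector with eigenvalue $|\lambda|>\eta$. By (4), $e=(1-\lambda)(\lambda I-D)^{-1}Zv$. Hence $v\ne0$ and

$$(\lambda-1+\alpha)v=\alpha(I-PH)v-\alpha(1-\lambda)PR_zD(\lambda I-D)^{-1}Zv. \tag{7}$$

Taking norms gives $\lambda\in\Omega$.

Conversely, let $\lambda\in\Omega$. There are complex numbers $|\gamma'|\le\gamma$ and $|\kappa'|\le\kappa$ with

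$$\lambda-1+\alpha=\alpha\gamma'-\alpha(1-\lambda)\kappa'\eta/(|\lambda|-\eta).$$

Choose $A\in\mathbb C$ with $A^s=\eta\lambda/|\lambda|$, and put

$$\mathcal G=Ay_2+(1-A)y_1,\qquad g=\kappa'y_2+(1-\gamma'-\kappa')y_1,\qquad P=1.$$

Then $Z=1$, $H=1-\gamma'$ and $R_z=\kappa'$, so (7) holds with $v=1$. Identifying $\mathbb C$ with $\mathbb R^2$ gives the real example. ∎

Condition (3) is recovered by putting $\alpha=1$, absorbing the step-size of [3] into $P$, and using $|1-\lambda|\le1+|\lambda|$. That estimate discards the benefit of damping, which is visible in the identity

$$|\lambda-1+\alpha|^2=(1-\alpha)|1-\lambda|^2+\alpha\big(|\lambda|^2-1+\alpha\big). \tag{8}$$

**Corollary 1.** (a) *We have $r(\alpha)<1$ whenever*

$$\Big(\frac{\alpha\kappa\eta}{1-\eta}\Big)^2<(1-\alpha)(1-\gamma^2). \tag{9}$$

*This holds for all sufficiently small $\alpha>0$, whatever the values of $\kappa$ and $\eta$.*

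(b) *If $\gamma=0$, the minimum of $r(\alpha)$ over $(0,1]$ is the unique root $r_*\in(\eta,1)$ of*

$$r_*(r_*-\eta)=\kappa\eta(1-r_*^2). \tag{10}$$

*It is attained at $\alpha=1-r_*^2$.*

*Proof.* (a) Suppose $\lambda\in\Omega$ and $|\lambda|\ge1$. Put $k=\kappa\eta/(1-\eta)$ and $\tau=|1-\lambda|$. By the Cauchy–Schwarz inequality and (9),

$$|\lambda-1+\alpha|^2\le\Big(\gamma^2+\frac{\alpha^2k^2}{1-\alpha}\Big)\big(\alpha^2+(1-\alpha)\tau^2\big)<\alpha^2+(1-\alpha)\tau^2 .$$

This contradicts (8).

(b) The root is unique by monotonicity. Let $\alpha=1-r_*^2$ and $|\lambda|>r_*$. By (8), the left side of the inequality in (6) exceeds $r_*|1-\lambda|$. By (10), the right side is at most $r_*|1-\lambda|$. Thus $r(\alpha)\le r_*$.

For general $\alpha$ and $|\lambda|=r_*$, the right side equals $\alpha r_*|1-\lambda|/(1-r_*^2)$. Substitution shows that $\Omega$ contains

- $-r_*$ if $\alpha\ge1-r_*^2$,
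- $r_*$ if $1-r_*\le\alpha\le1-r_*^2$,
- $1-\alpha$ if $\alpha<1-r_*$.

In every case $r(\alpha)\ge r_*$. ∎

For $\gamma=0$, condition (3) gives the equation $r(r-\eta)=\kappa\eta(1+r)$, which has no root in $(\eta,1)$ once $\eta\ge1/(1+2\kappa)$. In contrast, (10) always has one. Writing it as $r_*/\eta=1+\kappa(1/r_*-r_*)$, we find

$$\lim_{\eta\to0}\frac{\log\eta}{\log r_*}=2,\qquad\lim_{\eta\to1}\frac{\log\eta}{\log r_*}=1+2\kappa. \tag{11}$$

So for bounded $\kappa$, even $s=1$ gives bounded retardation as $\rho\to1$.

The same analysis applies to the whole problem if the nesting in (2) is abandoned.

**Corollary 2.** *Consider the joint scheme*

$$\cdots\to(\text{STATE }y_2)^s\to(\text{ADJOINT }\bar y_2)^s\to\text{OUTER}(u,y_1,\bar y_1)\to\cdots.$$

*If $\|I-PK\|<1$, it converges locally for every $s\ge1$ and all sufficiently small $\alpha>0$. If $\|I-PK\|=O(\rho^{s/2})$ and $\alpha=1$, its retardation factor is at most $2+O(1/s)$ as $s\to\infty$.*

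*Proof.* Use the norm $(\|y_2\|^2+\theta^2\|\bar y_2\|^2)^{1/2}$, with $\theta>0$ so small that $1+\theta\|L_{y_2y_2}\|/(1-\rho)\le\rho^{-1/2}$. By (5) we may take $\eta=\rho^{s-1/2}<1$, and Corollary 1(a) gives the first claim.

For $\alpha=1$, (6) implies $|\lambda|^2\le(\gamma+\eta+\kappa\eta)|\lambda|+\kappa\eta$. Therefore

$$r(1)\le\gamma+\eta+\kappa\eta+\sqrt{\kappa\eta}=O(\rho^{s/2}).$$

One cycle uses $s+1$ state evaluations, which proves the second claim. ∎

## 4. Reducing the retardation in the general case

To obtain error bounds that are uniform in the dimensions, we now estimate norms instead of eigenvalues. Put $\alpha=1$ and consider the two cycles

$$\text{INNER}\to\text{OUTER}\to\text{INNER}, \tag{12}$$

$$\text{INNER}\to\text{OUTER}\to\big(z\leftarrow z+\hat Z\,\Delta p\big). \tag{13}$$

Here $\Delta p$ is the change made by OUTER, and $\hat Z$ is a stored approximation of $Z$.

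**Proposition 2.** *Let $\|D\|$, $\|I-PH\|$ and, in the case of (13), $\|\hat Z-Z\|$ be at most $\eta\le1$. Then the Jacobians of (12) and (13) have norm $O(\eta)$. The constant depends only on bounds for $\|P\|$, $\|R_z\|$ and $\|Z\|$.*

*Proof.* Start from $(v,e)$ of unit norm. By (4), the new outer error is $v^+=(I-PH)v-PR_zDe=O(\eta)$, so $\Delta=v^+-v=O(1)$. The final inner error is $D(De-Z\Delta)$ in (12) and $De+(\hat Z-Z)\Delta$ in (13). Both are $O(\eta)$. The change to the coordinates $(v,e)$ and its inverse have norm at most $1+\|Z\|$. ∎

The data for (13) can be generated by the method itself. Indeed,

$$\hat Z=\Theta_p=Z-DZ,\qquad P=(R_p+R_z\hat Z)^{-1}=(H-R_zDZ)^{-1} \tag{14}$$

are accurate to $O(\|D\|)$ when $\|D\|$ is small. Computing them takes $\dim p$ directional derivatives of $\Theta$ and $R$, and this set-up is done once.

If $f$ is quadratic and the constraints are affine, these derivatives are exact differences of evaluations at arbitrary points. In general we evaluate them at the starting point. By continuity, the same accuracy then holds when that point is close enough to $w^*$.

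**Proposition 3.** *Let $\|\nabla^2L\|,\|B^{-1}\|,\|C^{-1}\|\le\Lambda$. For all sufficiently large $s$, there are cycles that fix $w^*$, use $Ns+O(1)$ state evaluations and $Ns+O(1)$ adjoint evaluations, and have Jacobians of norm at most $c\rho^s$, as follows:*

| *Supplied* | *Cost of the set-up* | $N$ |
|---|---|---|
| $B$, $C$ | none | 4 |
| $K$ | none | 2 |
| $B$ | $O(n_1s)$ | 2 |
| $C$ | $O(ms)$ | 2 |
| nothing | $O((m+n_1)s)$ | 1 |

*The constants depend only on $\rho$ and $\Lambda$, and the supplied matrices may have errors $O(\rho^s)$. Each scheme converges locally with retardation factor at most $N+O(1/s)$.*

*Proof.* The matrices $H$, $H^{-1}$, $R_z$ and $Z$ of all four rows in Section 2 are sums and products of blocks of $\nabla^2L$, $(I-A)^{-1}$, $B^{-1}$, $C^{-1}$ and their transposes. They are therefore bounded in terms of $\rho$ and $\Lambda$.

If $K$ is supplied, apply (12) to the joint row. By (5), $\|D\|=O(\rho^s)$, and Proposition 2 gives the claim.

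In the other cases, first treat the restoration row and the adjoint restoration row. Use (12) if $C$ is supplied, and (13) with (14) otherwise. This gives a map $\mathcal S$ for $y=(y_1,y_2)$ and a map $\bar{\mathcal S}$ for $\bar y=(\bar y_1,\bar y_2)$. They use $2s$ or $s$ elementary updates each, respectively, and $\|\mathcal S_y\|+\|\bar{\mathcal S}_{\bar y}\|=O(\rho^s)$.

The map $\bar{\mathcal S}$ fixes the solution $\bar y(u,y)$ of $L_y=0$. Hence $\bar{\mathcal S}_y=(I-\bar{\mathcal S}_{\bar y})\,\partial\bar y/\partial y$, which is bounded in terms of $\rho$ and $\Lambda$. The composition $\mathcal S\to\bar{\mathcal S}$ is thus an inner map for the design row, with

$$D=\begin{pmatrix}\mathcal S_y&0\\ \bar{\mathcal S}_y\mathcal S_y&\bar{\mathcal S}_{\bar y}\end{pmatrix}=O(\rho^s).$$

Apply (12) to this row if $B$ is supplied, and (13) with (14) otherwise. The first choice doubles the work per cycle and the second does not. Proposition 2 gives the norm bound, and (14) gives the set-up costs.

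Finally, the retardation factor is at most $(Ns+O(1))\log\rho/\log(c\rho^s)=N+O(1/s)$. ∎

Every fixed problem satisfying the assumptions of Section 2 can therefore be solved locally with a factor arbitrarily close to 1. The price is the set-up and the storage of $O(m+n_1)$ vectors of the length of $w$. The next section shows that the larger factors cannot be avoided when these dimensions are large.

## 5. Lower bounds for arbitrary methods

Let $\mathcal Q(\rho,\Lambda)$ be the class of problems (1), of any dimensions, with quadratic $f$, affine $\mathcal G$ and $g$, positive definite $B$, and

$$\|A\|\le\rho,\qquad\|\nabla^2L\|,\ \|B^{-1}\|,\ \|C^{-1}\|\le\Lambda,\qquad\|w^*\|\le1.$$

A *method with budget $T$* makes at most $T$ state evaluations and at most $T'$ adjoint evaluations. Here $T'$ is any finite number independent of the problem. The method may be adaptive and randomized, and its other computations and its storage are unrestricted.

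Let $E(T)$ be the infimum of the numbers $\varepsilon$ for which some such method, on every problem in the class, returns $(u,y_1,y_2)$ with error at most $\varepsilon$ with probability at least $1/2$. The optimal retardation factor is $\lim_{T\to\infty}T\log\rho/\log E(T)$.

**Theorem 1.** *For every $\rho\in(0,1)$ there is $\Lambda_0$ such that the following holds for $\Lambda\ge\Lambda_0$ and $T\ge1$. The constant $c$ depends only on $\rho$, $\Lambda$ and any dimensions that are fixed.*

(a) *If $B$ and $C$ are supplied, then $c^{-1}\rho^{T/4}\le E(T)\le c\rho^{T/4}$.*

(b) *If $K$ is supplied, then $c^{-1}\rho^{T/2}\le E(T)\le c\rho^{T/2}$.*

(c) *If $B$ and $C$ are supplied and exactly one of $m$, $n_1$ is fixed, then $c^{-1}\rho^{T/2}\le E(T)\le\rho^{T/2-c\sqrt T}$.*

(d) *If both $m$ and $n_1$ are fixed, then $c^{-1}\rho^{T}\le E(T)\le\rho^{T-c\sqrt T}$, whether or not $K$ is supplied.*

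*The optimal retardation factors are therefore 4, 2, 2 and 1.*

The proof needs three propositions. The first constructs the hard problems from the function

$$a(t)=\rho\,\frac{1-\rho t}{\rho-t},$$

which has modulus $\rho$ on the unit circle.

**Proposition 4.** *For $d\ge0$ and $N=2^d$, there are $N\times N$ rational matrices $F_d(t)$ with real coefficients such that:*

(i) *$F_d(0)=0$, and $F_d'(0)$ is invertible.*

(ii) *$F_d$ is finite at infinity and has poles only where $t^N=\rho$. They are simple, with residues of rank at most one.*

(iii) *The $(1,1)$ entry and the determinant of $F_d$ both equal $1-a(t^N)$.*

(iv) *For $d\ge1$, the leading block of order $N/2$ is $F_{d-1}(t^2)$, and its Schur complement is the identity.*

*Proof.* Start with $F_0(t)=1-a(t)=(1-\rho^2)t/(t-\rho)$. Given $F_d$, put $\Gamma=F_d'(0)^{-1}$ and

$$F_{d+1}(t)=\begin{pmatrix}0&0\\0&I\end{pmatrix}+\begin{pmatrix}I\\-\Gamma/t\end{pmatrix}F_d(t^2)\begin{pmatrix}I&I/t\end{pmatrix}. \tag{15}$$

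Property (iv) follows by block elimination, and it implies (iii). Since $F_d(t^2)=t^2\Gamma^{-1}+O(t^4)$, we have

$$F_{d+1}(t)=t\begin{pmatrix}0&\Gamma^{-1}\\-I&0\end{pmatrix}+O(t^2),$$

which is (i). For $t\neq0$, including infinity, the outer factors in (15) are regular. They create no poles and do not increase the rank of a residue. This proves (ii). ∎

Fix $d$, and write $F=F_d$ and $F^\sharp(t)=F(1/t)^\top$. On the unit circle, $F^\sharp$ is the conjugate transpose of $F$. By (ii), it has no pole in the closed unit disc. We denote the mean over the unit circle by $\oint$ and the Frobenius norm by $\|\cdot\|_{\mathrm F}$.

**Proposition 5.** *Let $\Sigma_0$ be the space of constant real rows of length $N$. Obtain the real linear space $\Sigma_i$ from $\Sigma_{i-1}$ by adjoining the rows of $F\Pi_i$ or of $F^\sharp\Pi_i$, where $\Pi_i$ is an $N\times N$ matrix with rows in $\Sigma_{i-1}$. Suppose there are finitely many steps, at most $T$ of which use $F$. Then every $N\times N$ matrix $\Pi$ with rows in the last space satisfies*

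$$\frac1N\oint\|I-F\Pi\|_{\mathrm F}^2\ \ge\ \rho^{2(T+1)/N}. \tag{16}$$

*Proof.* Fix a pole $t_*$ of $F$, and let $\mathcal O$ be the ring of complex rational functions regular at $t_*$. Let $\mathcal M_i$ be the $\mathcal O$-module generated by $\Sigma_i$. We claim that after $j$ steps with $F$, the determinant of any $N$ rows of $\mathcal M_i$ has a pole of order at most $j$ at $t_*$.

This is clear for $\mathcal M_0$, and a step with $F^\sharp$ does not enlarge the module. For a step with $F$, write

$$F=\frac{\beta\zeta^\top}{t-t_*}+F_{\rm reg},$$

with constant vectors $\beta,\zeta$ and with $F_{\rm reg}$ regular at $t_*$. Then

$$\mathcal M_i\subseteq\mathcal M_{i-1}+\mathcal O\,\frac{\psi}{t-t_*},\qquad\psi=\zeta^\top\Pi_i\in\mathcal M_{i-1}.$$

Expand a determinant of such rows by multilinearity. All terms containing the row $\psi/(t-t_*)$ twice vanish. The pole order therefore grows by at most one, which proves the claim.

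Forming $F\Pi$ is one further step. Hence $q=\det(I-F\Pi)$ has poles of order at most $T+1$ at the roots of $t^N=\rho$, and no other poles in the closed disc. Since $F(0)=0$ and $\Pi$ is regular at $0$, we have $q(0)=1$.

Put $b(t)=(\rho-t^N)/(1-\rho t^N)$. Then $b^{T+1}q$ is holomorphic on the closed disc, and $|b|=1$ on the circle. Apply the arithmetic–geometric mean inequality to the squared singular values of $I-F\Pi$, and then use the subharmonicity of $|b^{T+1}q|^{2/N}$:

$$\frac1N\oint\|I-F\Pi\|_{\mathrm F}^2\ge\oint|q|^{2/N}=\oint|b^{T+1}q|^{2/N}\ge|b(0)|^{2(T+1)/N}.$$

Since $b(0)=\rho$, this is (16). ∎

We now pass to matrices. For $n=2M$, identify $\mathbb R^n$ with the complex-valued functions on the $M$th roots of unity $t_1,\dots,t_M$. Each entry of $F$ acts on this space by pointwise multiplication.

Let $V$ be a Haar-distributed orthogonal $n\times n$ matrix. Let $\xi_1,\dots,\xi_N$ be independent centred Gaussian vectors with covariance $I/n$, independent of $V$. Define a block matrix and a right-hand side on $(\mathbb R^n)^N$ by

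$$\mathbf F=(VF_{ij}V^\top)_{i,j=1}^N,\qquad\mathbf h=(V\xi_1,\dots,V\xi_N), \tag{17}$$

where $F_{ij}$ denotes the action of the $(i,j)$ entry of $F$. The transpose $\mathbf F^\top$ arises in the same way from $F^\sharp$.

**Proposition 6.** *Given $T$ and $T'$, the following holds for all sufficiently large even $n$. Suppose a randomized algorithm receives $\mathbf h$ and computes at most $T$ products with $\mathbf F$ and $T'$ products with $\mathbf F^\top$. Then, with probability at least $2/3$, its output $\mathbf x$ satisfies*

$$\|\mathbf F\mathbf x-\mathbf h\|\ge3^{-1/2}\rho^{(T+1)/N}\|\mathbf h\|.$$

*Proof.* Put $k=T+T'+1$ and $\ell=N(k+1)$. Extend $\xi_1,\dots,\xi_N$ to independent Gaussian vectors $\xi_1,\dots,\xi_\ell$ with the same law. Let $\mathcal P$ be the real span of all products of at most $k$ entries of $F$ and $F^\sharp$, including the empty product. This space is finite-dimensional and does not depend on $n$. For a row $\phi\in\mathcal P^{1\times\ell}$, write $\phi\xi=\sum_j\phi_j\xi_j$.

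For two such rows, $\langle\phi\xi,\psi\xi\rangle$ is a sum of $M$ independent terms. Its variance is $O(1/M)$, and its mean is

$$\frac1M\sum_{i=1}^M\operatorname{Re}\,\phi(t_i)\psi(t_i)^*\ \longrightarrow\ \oint\operatorname{Re}\,\phi\psi^* .$$

Apply Chebyshev's inequality to all pairs from an orthonormal basis of $\mathcal P^{1\times\ell}$. For large $n$, with probability at least $2/3$, we obtain

$$\tfrac12\oint\|\phi\|^2\le\|\phi\xi\|^2\le\tfrac32\oint\|\phi\|^2\qquad\text{for all }\phi\in\mathcal P^{1\times\ell}. \tag{18}$$

Because (18) holds for all rows at once, it also applies to rows that depend on the Gaussian vectors.

Next, condition on the random seed of the algorithm and generate $V$ gradually. At each stage $V$ is known on a subspace $S$. Conditionally on the past, it is a uniformly distributed isometry from $S^\perp$ onto $(VS)^\perp$. This property is preserved when we expose $Vv$ or $V^\top v$ for a vector $v$ determined by the past.

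If $v\notin VS$, the component of $V^\top v$ in $S^\perp$ has a prescribed length and a uniformly distributed direction. We may take this direction to be that of the projection of an unused $\xi_j$ onto $S^\perp$. The subspace $S$ then becomes $S+\mathbb R\xi_j$, and it contains $V^\top v$.

We first expose $V\xi_1,\dots,V\xi_N$. For each query, we expose $V^\top$ on its $N$ blocks, multiply by $F$ or $F^\sharp$, and expose $V$ on the $N$ resulting blocks. Finally, we expose $V^\top$ on the blocks of the output and complete $V$ uniformly. For $n>N(2k+1)$ this is possible, and it uses at most $\ell$ Gaussian vectors. Every draw has the correct conditional law, so the resulting instance has the distribution (17).

By induction, $S\subseteq\{\phi\xi:\phi\in\Sigma\}$ at every stage. Here $\Sigma$ is generated from the constant rows of length $\ell$ by the steps of Proposition 5, using $N\times\ell$ matrices, with one step per query. In particular, the blocks $V^\top\mathbf x_i$ of the output are the entries of $\Pi\xi$, for a matrix $\Pi$ with rows in $\Sigma$. Consequently,

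$$\|\mathbf h-\mathbf F\mathbf x\|=\big\|\big((I,0)-F\Pi\big)\xi\big\|.$$

The first $N$ columns of $\Pi$ satisfy the hypothesis of Proposition 5. On the event (18), discarding the other columns gives

$$\|\mathbf h-\mathbf F\mathbf x\|^2\ge\tfrac N2\rho^{2(T+1)/N},\qquad\|\mathbf h\|^2\le\tfrac{3N}2 .$$

The assertion follows. ∎

*Proof of Theorem 1.* For the upper bounds, start the cycles of Proposition 3 at $w=0$. They are affine, so each multiplies the error by at most $c\rho^s$. In (a) and (b), run one cycle with $s=T/N-O(1)$.

In (c) and (d), take $s=\lceil\sqrt T\rceil$ and use the cycle whose set-up involves only the fixed dimensions. The set-up costs $O(\sqrt T)$ evaluations. The remaining budget allows $j=O(\sqrt T)$ cycles with $js\ge T/N-O(\sqrt T)$. The error is thus at most $(c\rho^s)^j\le\rho^{T/N-O(\sqrt T)}$. Small values of $T$ are covered by returning $0$ and enlarging $c$.

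For the lower bounds, let $\mu$ bound $\|F_d\|$ and $\|F_d^{-1}\|$ on the unit circle for $d\le2$. By Proposition 4, $\mu$ is finite and depends only on $\rho$. Rescale $\mathbf h$ to norm $1/\mu$. This does not affect Proposition 6, since the algorithm knows $\mathbf h$. Put

$$\mathbf r=\mathbf F\mathbf x-\mathbf h,\qquad y_2=\mathbf x_1,\qquad\mathcal G=y_2-\mathbf r_1,$$

and complete the problem as follows.

| Case | $d$ | Further blocks | $g$ | $f$ |
|---|---|---|---|---|
| (a) | 2 | $y_1=\mathbf x_2$, $u=(\mathbf x_3,\mathbf x_4)$ | $\mathbf r_2$ | $\frac12(\lVert\mathbf r_3\rVert^2+\lVert\mathbf r_4\rVert^2)$ |
| (b), and (c) with $m$ fixed | 1 | $y_1=\mathbf x_2$ | $\mathbf r_2$ | $\frac12\lVert u\rVert^2$ |
| (c) with $n_1$ fixed | 1 | $u=\mathbf x_2$ | $y_1$ | $\frac12\lVert\mathbf r_2\rVert^2$ |
| (d) | 0 | none | $y_1$ | $\frac12\lVert u\rVert^2$ |

Variables that are not blocks of $\mathbf x$ may have any dimension, and they vanish at the solution.

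By Proposition 4(iii), $A$ is a rotated multiplication by $a(t^N)$, so $\|A\|=\rho$. By (iv), $C=I$. Again by (iv), the reduced objective is $\frac12\|u+\text{const}\|^2$, so $B=I$. In the last three rows, eliminating $y_2$ alone already gives $f=\frac12\|u+\text{const}\|^2$ and $g=y_1+\text{const}$. There $K$ is a fixed matrix as well. In every case, the supplied matrices are independent of $V$ and $\mathbf h$.

The solution is $\mathbf x^*=\mathbf F^{-1}\mathbf h$ with zero multipliers, so $\|w^*\|\le1$. Moreover, $\|\nabla^2L\|$ is bounded in terms of $\mu$. Hence all these problems lie in $\mathcal Q(\rho,\Lambda)$ once $\Lambda\ge\Lambda_0(\rho)$.

A state evaluation can be answered with one product by $\mathbf F$. An adjoint evaluation can be answered with one product by $\mathbf F^\top$, because $\mathbf r$ is already known at the point in question. Proposition 6 therefore gives, with probability at least $2/3$,

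$$\|\mathbf x-\mathbf x^*\|\ge\|\mathbf r\|/\mu\ge3^{-1/2}\mu^{-2}\rho^{(T+1)/N}.$$

By averaging, the method has at least this error with probability at least $2/3$ on some fixed problem of the class. ∎

The lower bounds do not depend essentially on charging for evaluations of $f$ and $g$. To see this, carry out the construction with a rate $\rho'<\rho$. Append to the state a variable $\hat y$ with the update $\hat y\leftarrow\epsilon(\mathbf r_2,\dots,\mathbf r_N)$, and use $\hat y/\epsilon$ in place of these residuals in $f$ and $g$.

Then $f$ and $g$ are known functions, while $B$, $C$ and $K$ are unchanged. Also $\|A\|^2\le\rho'^2+\epsilon^2\|\mathbf F\|^2\le\rho^2$ for small $\epsilon$. Even if only calls of $\mathcal G$ are counted, the factor is thus at least $N\log\rho/\log\rho'$. This is arbitrarily close to $N$, provided $\Lambda$ is large enough.

## 6. A model example

The test problem of [3, Section 5] can be treated in closed form. Discretize $-y''=y_1$ on $(0,1)$, with zero boundary values, at the nodes $t_i=ih$, where $h=1/(2n)$ and $n\ge2$. Let $\mathcal G$ be a Jacobi sweep, and let $g$ prescribe the value at $t=1/2$. Then

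$$Z_i=\tfrac12t_i(1-t_i),\qquad C=\tfrac18 .$$

Use the norm $\max_i|v_i|/\sin(\pi t_i)$. The matrix $A$ is nonnegative and has the eigenvector $(\sin\pi t_i)_i$, so $\rho=\|A\|=\cos\pi h$. Moreover, $\|g_{y_2}\|=1$, and $\sin\pi t\ge\pi t(1-t)$ gives $\|Z\|\le1/(2\pi)$. With $P=C^{-1}$ we may therefore take $\gamma=0$ and $\kappa=4/\pi$ on every mesh.

Since $C^{-1}g_{y_2}Z=1$, condition (3) requires $\rho^s<1/3$, whatever norm and step-size are used. For $h=1/100$, this means more than 2200 inner iterations. The experiment in [3] nevertheless converged with $s=1$ and $\alpha=(1-\rho)/(1+\rho)$.

For these parameters, (9) reduces to $\kappa^2\rho<2(1+\rho)$, which holds because $\kappa^2<2$. Corollary 1 thus proves convergence with this step-size on every mesh. With $\alpha=1-r_*^2$, (11) bounds the slowdown, counted in Jacobi sweeps, by $1+8/\pi<3.55$ in the limit $h\to0$.

## 7. Conclusion

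We determined the exact worst-case rate of the damped one-shot cycle and showed that, for a preconditioner with relative error below one, local convergence needs no minimum number of inner iterations. The factor 4 predicted in [3] is attained, and it is optimal when only $B$ and $C$ are supplied and all dimensions are large. The reduced KKT matrix lowers it to 2, and so does a fixed number of controls or of additional constraints. When both numbers are fixed, the optimal factor is 1.

The convergence results for nonlinear problems are local. The lower bounds use nonsymmetric solvers, dimensions that grow with the budget, and a bound $\Lambda_0$ that depends on $\rho$. They leave open the optimal factor for symmetric solvers, for weak coupling, and for preconditioners of fixed limited accuracy.
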